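# *Shorter Steps, Wider Gaps:* The Exact Growth Rate of Group Disparity under RMSProp

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the one-step fairness guarantee of Kolahdouzi, Gunes and Etemad for RMSProp extends to a whole training run. We use their two-subgroup model with constant isotropic Gaussian noise, and take convex losses and small learning rates. Started near a fair minimizer, SGD stays nearly fair. We show that under RMSProp the loss gap between the subgroups can instead grow like $T^{(1-\alpha)/2}$ in normalized training time $T$, while the excess training loss decays only like $T^{-\alpha}$. Here $\alpha=2\sqrt\kappa/(\kappa+1)$, and $\kappa\ge1$ measures the disagreement between the subgroup gradients. Our upper and lower bounds match up to factors depending only on $\kappa$. Moreover, arbitrarily small disagreement can drive RMSProp to a global minimizer at which one subgroup bears almost all of the loss. For balanced subgroups, we obtain such examples for stochastic RMSProp and Adam with any fixed decay factors.

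## 1 Introduction

Models with the same training loss can treat demographic subgroups very differently, and the optimizer helps decide which of these models is returned. Kolahdouzi, Gunes and Etemad [1] report that adaptive optimizers return fairer models than SGD. Their Theorems 2 and 3 offer an explanation. RMSProp shrinks each coordinate of the update, so its bound on the one-step increase of the subgroup loss gap is smaller than that of SGD. They suggest that this benefit accumulates during training, while noting that they prove no universal guarantee. This leads to our question:

> *How large can the gap between subgroups become over a whole run of RMSProp?*

We answer it for convex losses, and find that the worst-case comparison reverses. The cause is the feature that helps in a single step: RMSProp slows down the coordinates on which the subgroups disagree. When this set of coordinates changes during training, the resulting distortions can compound.

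We make four contributions. (**1**) We prove a dimension-free guarantee for all times. The gap grows at most like $T^{(1-\alpha)/2}$ and the excess loss decays at least like $T^{-\alpha}$, compared with $O(1)$ and $T^{-1}$ for SGD. (**2**) We construct instances that attain both rates simultaneously, for all subgroup proportions and all positive levels of disagreement. (**3**) We give an example in dimension $O(\log(1/\xi))$ on which the gap of SGD never exceeds $\xi$, while RMSProp converges to a global minimizer with nearly the largest possible gap. (**4**) We connect these results, proved for the small-step limit of the update analyzed in [1], to the stochastic algorithms.

## 2 Related work

**Group fairness.** The closest work is [1], from which we take the gradient model, the averaged preconditioner and the fairness measure. A later benchmark finds that the fairer optimizer depends on the dataset [2]. Lezane et al. [3] bound the time that several idealized optimizers need to leave a region dominated by the majority. Wilson et al. [4] showed that adaptive methods can select a worse interpolating solution than SGD. To our knowledge, the worst-case growth rate of the subgroup gap has not been determined before.

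**Optimization algorithms.** With fixed decay factors and skewed gradient noise, Adam can converge to the wrong point [5, 6], and RMSProp can underestimate rare tokens [7]. Our mechanism is different: it persists with symmetric noise and in the long-memory limit, and the limit point is an exact global minimizer. We use the Adam vector field of Dereich and Jentzen [8]. Theorem 4(i) is a routine constant-step version of the approximation in [9], included for completeness.

Variable-metric methods stay bounded under summability conditions on the changes of the metric [10]. Unconstrained AdaGrad has explicit rates [11], although its diagonal version can diverge under generalized smoothness if the step size is not small [12]. Sharp analyses of relatively inexact gradient descent treat strongly convex losses [13] or the gradient norm [14]. We obtain the exact exponent for the function value and for the distance travelled, with a preconditioner that RMSProp generates itself.

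The number $2\sqrt\kappa/(\kappa+1)$ is familiar from Kantorovich's inequality. Our Lyapunov function extends the classical one for gradient flow. Building a convex function around a prescribed trajectory is a standard technique [15, 16].

## 3 Method

### 3.1 Preliminaries

**Subgroups.** The losses $\mathcal L_0,\mathcal L_1:\mathbb R^d\to\mathbb R$ are convex, with bounded Lipschitz gradients. They are sampled with probabilities $p_0,p_1\in(0,1)$, where $p_0+p_1=1$. Put
$$\mathcal L=p_0\mathcal L_0+p_1\mathcal L_1,\qquad \Psi=\mathcal L_1-\mathcal L_0,\qquad \mathcal F=|\Psi|.$$
The gap $\mathcal F$ is the surrogate for demographic parity used in [1]. With $\pi_0=-p_1$ and $\pi_1=p_0$, we have $\mathcal L_i=\mathcal L+\pi_i\Psi$.

**Optimization algorithms.** Each step draws a subgroup $I$ and observes $\nabla\mathcal L_I(w)+\Theta_I Z$, where $Z$ is an independent standard Gaussian vector. Let $\Theta^2=p_0\Theta_0^2+p_1\Theta_1^2+\epsilon$, where $\epsilon>0$ is the stabilizing constant. The analysis in [1] replaces the moving average of squared gradients by its expectation. The small-step limit of that update is the *RMSProp flow*
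$$\dot w_j=-\varphi(\partial_j\mathcal L,\partial_j\Psi),\qquad \varphi(g,u)=\frac{g}{\sqrt{\Theta^2+g^2+p_0p_1u^2}}.\tag{1}$$
We compare it with the *SGD flow* $\dot w=-\nabla\mathcal L/\Theta$. At every point and in every coordinate, RMSProp moves no faster than SGD.

**Instances.** An instance consists of the two losses, a minimizer $w^*$ of $\mathcal L$, and a starting point $w(0)$ that is not a minimizer. Let $G$ be the Lipschitz constant of $\Psi$, and write
$$f=\mathcal L-\mathcal L(w^*),\quad f_0=f(w(0)),\quad \delta=\|w(0)-w^*\|,\quad T(t)=1+\frac{tf_0}{\Theta\delta^2}.$$
We say that the instance has *disagreement at most $\Delta$* if, along the RMSProp trajectory, $|\partial_j\mathcal L|\le\Theta$ and $|\partial_j\Psi|\le\Delta$ for all $j$. The noise-dominance assumption of [1], namely $|\partial_j\mathcal L_i|\le\Theta_i$, implies this with $\Delta=\Theta_0+\Theta_1$. Define
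$$\kappa=\sqrt{1+p_0p_1\Delta^2/\Theta^2},\qquad \alpha=\frac{2\sqrt\kappa}{\kappa+1}.$$

The baseline for SGD is classical.

**Lemma 1.** *The SGD flow satisfies $\mathcal F(w(t))\le\mathcal F(w^*)+G\delta$ and $f(w(t))\le 3f_0/(2T(t))$ for all $t$.*

*Proof.* Convexity gives $\langle\nabla\mathcal L,w-w^*\rangle\ge f\ge0$. Hence both $\|w-w^*\|$ and $Tf/f_0+\|w-w^*\|^2/(2\delta^2)$ are nonincreasing. ∎

### 3.2 Trajectory analysis of optimizers

As a warm-up, suppose that we may choose a diagonal preconditioner freely. Index the coordinates by $0,\dots,n$. Let $D^k$ be diagonal, with entries $1$ for $j\le k$ and $\kappa$ for $j>k$. Applying $D^0,D^1,\dots$ in order slows down one coordinate at a time. This suffices to carry a descent path exponentially far from the origin.

For $\kappa>1$ and $\tau\in(0,\frac12]$, set
$$r=\sqrt\kappa,\quad b=\frac{r-1}{r+1},\quad q=\frac{1-b\tau}{1+b\tau},\quad A=\frac{1+b^2\tau}{1-b^2\tau},\quad B=\frac{1-\tau}{1+\tau},$$
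$$h_k=\frac{q(r-q)}{1+q^2}(AB)^k,\qquad \sigma_k=\frac{1-q^2}{rq(1+rq)}(A/B)^k .$$
Note that $A>1>AB$.

**Lemma 2.** *For every $n\ge1$ there are points $x^0,\dots,x^n$ and vectors $a^0,\dots,a^{n-1}$ in $\mathbb R^{n+1}$ such that:*

1. *$x^{k+1}=x^k-\sigma_kD^ka^k$;*
2. *$\langle a^k,x^m\rangle\le h_m$ for all $k,m$, with equality if $m\in\{k,k+1\}$;*
3. *$\|x^k\|=A^k$, $\ (x^0_0)^2\ge\frac12$, $\ a^k_n<0$, and $x^m_n=A^mq^{n-m}/\sqrt{1+q^2}$.*

*Proof.* See Appendix A. ∎

By item 2, the convex function $h(x)=\max_k\langle a^k,x\rangle$ equals $\langle a^k,x\rangle$ on the segment $[x^k,x^{k+1}]$. The polygon is therefore a preconditioned descent path of $h$.

The next lemma makes subgroup disagreement produce this schedule. Call a function $\varphi(g,u)$ *admissible* if it is $C^1$, is odd in $g$, and has positive gain $\lambda(u)=\partial_g\varphi(0,u)$. The function in (1) is admissible, with $\lambda(0)=1/\Theta$ and $\lambda(\Delta)=1/(\kappa\Theta)$.

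**Lemma 3.** *Let $\varphi$ be admissible, let $\Delta>0$, and suppose that $\kappa:=\lambda(0)/\lambda(\Delta)>1$. Fix $\tau$ and $n$. There are instances in $\mathbb R^{4n}$, indexed by small $\vartheta>0$, with $\mathcal L_0(w^*)=\mathcal L_1(w^*)=0$ and a common value $\delta^2\in[\frac12,1]$, for which the flow $\dot w_j=-\varphi(\partial_j\mathcal L,\partial_j\Psi)$ has the following properties as $\vartheta\to0$.*

1. *Everywhere, $|\partial_j\mathcal L_i|\le\Delta$ and $|\partial_j\Psi|\le\Delta+o(1)$. Along the trajectory, $|\partial_j\mathcal L|=o(1)$ and $0<\partial_j\Psi\le\Delta$.*
2. *Along the trajectory, $f$ is nonincreasing and $\Psi$ is positive and nondecreasing. The trajectory converges to a minimizer of $\mathcal L$.*
3. *There are times $0=t_0<\dots<t_n$ such that*
$$\vartheta\lambda(\Delta)t_m\to\sum_{k<m}\sigma_k,\qquad \frac{f(w(t_m))}{\vartheta}\to h_m-h_n,\qquad \Psi(w(t_m))\ge\frac{A^mq^{n-m}}{3\sqrt\kappa}\,G\delta .$$

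*Proof.* See Appendix B. ∎

If $\Delta\le\min(\Theta_0,\Theta_1)$, these instances satisfy the noise-dominance assumption of [1]. Along the trajectory they also satisfy, coordinatewise, the ordering $\nabla\mathcal L_1>\nabla\mathcal L_0$ assumed in its Theorem 3.

### 3.3 Group fairness analysis

We first give the guarantee that holds over a whole run.

**Theorem 1.** *On every instance with disagreement at most $\Delta$, in every dimension, the RMSProp flow satisfies*
$$f(w(t))\le4f_0\,T(t)^{-\alpha},\qquad \|w(t)-w^*\|\le\sqrt5\,\delta\,T(t)^{(1-\alpha)/2}.$$
*Consequently, $\mathcal F(w(t))\le\mathcal F(w^*)+\sqrt5\,G\delta\,T(t)^{(1-\alpha)/2}$.*

*Proof.* Translate so that $w^*=0$, and divide the losses by $\Theta$ so that $\Theta=1$. Shift time to start at $t_*=\delta^2/f_0$, so that $T=t/t_*$. Write $v_j=-\dot w_j$. Inverting (1) gives
$$\partial_j\mathcal L=m_j\psi(v_j),\qquad \psi(v)=\frac{v}{\sqrt{1-v^2}},\qquad m_j=\sqrt{1+p_0p_1(\partial_j\Psi)^2}\in[1,\kappa].$$
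Also $|v_j|\le1/\sqrt2$, because $|\partial_j\mathcal L|\le1$.

We decompose $\psi$ into soft thresholds $S_c(v)=\operatorname{sign}(v)(|v|-c)_+$. Let $\nu$ be the positive measure on $[0,1/\sqrt2]$ consisting of a unit atom at $0$ and the density $\psi''$. Taylor's formula gives $\psi(v)=\int S_c(v)\,\nu(dc)$ for $|v|\le1/\sqrt2$. The total mass of $\nu$ is $\psi'(1/\sqrt2)=2\sqrt2$. With $K=\alpha\sqrt\kappa\in[1,2)$, define
$$E(t)=t^\alpha f(w(t))+\frac K2\,t^{\alpha-1}\sum_j\int(|w_j(t)|-ct)_+^2\,\nu(dc).$$

We claim that $\dot E\le0$. Using $f\le\sum_jw_j\partial_j\mathcal L$, we obtain $\dot E\le t^\alpha\sum_j\int R_{j,c}\,\nu(dc)$, with $R_{j,c}$ as follows. Drop the index $j$, and change the signs of both $w$ and $v$ if necessary so that $z=w/t\ge0$. With $\zeta=(z-c)_+$ and $e=S_c(v)$,
$$R=me(\alpha z-v)-\tfrac12K(1-\alpha)\zeta^2-K\zeta(v+c).$$

We always have $v+c\ge e$. We also have $e(\alpha z-v)\le e(\alpha\zeta-e)$:

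- if $e>0$, then $v=e+c$ and $\alpha z-c\le\alpha\zeta$;
- if $e<0$, then $v=e-c$ and $\alpha z+c\ge\alpha\zeta$.

Therefore
$$R\le-me^2+(\alpha m-K)e\zeta-\tfrac12K(1-\alpha)\zeta^2 .$$
This quadratic form is nonpositive if $(\alpha m-K)^2-2mK(1-\alpha)\le0$. The left side is convex in $m$. It vanishes at $m=1$ and at $m=\kappa$, since $2K(1-\alpha)=\alpha^2(\sqrt\kappa-1)^2$. This proves the claim.

Keeping only the atom of $\nu$ in $E(t)$, we conclude that
$$t^\alpha f+\tfrac K2t^{\alpha-1}\|w\|^2\le E(t_*)\le(1+\sqrt2K)\,t_*^\alpha f_0 .$$
The bounds follow from $1+\sqrt2K<4$ and $2/K+2\sqrt2<5$. ∎

Without disagreement we have $\alpha=1$, and Theorem 1 matches Lemma 1 up to constants. Any unbounded amplification in this setting is thus due to the difference between the subgroup gradients. The next theorem shows that neither exponent can be improved.

**Theorem 2.** *Fix $p_0,p_1,\Theta$ and $\Delta>0$. There are $c,C>0$, depending only on $\kappa$, with the following property. For every $T\ge2$ there is an instance in dimension at most $C\log^{3/2}T$, with disagreement at most $\Delta$ and $\mathcal F(w^*)=0$, on which the RMSProp flow converges to a global minimizer and satisfies*
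$$f(w(t))\ge cf_0\,T^{-\alpha}\quad\text{when }T(t)=T,$$
$$\mathcal F(w(t))\ge c\,G\delta\,T^{(1-\alpha)/2}\quad\text{whenever }T(t)\ge T.$$

*Proof.* The constants in $\asymp$ and $O(\cdot)$ depend only on $\kappa$. Take $\tau=(4+\log T)^{-1/2}$ and $R=A/B\in(1,9]$. From the definitions,
$$h_0\asymp1,\qquad \sigma_0\asymp R-1\asymp\log R\asymp\log\tfrac1{AB}\asymp\tau .$$
Let $n$ be the least integer with $R^n\ge MT$, where $M$ is a large constant chosen below. For large $M$ we have $h_n\le h_0/2$.

Apply Lemma 3. As $\vartheta\to0$,
$$T(t_m)\to T_m:=1+\frac{\kappa(h_0-h_n)}{\delta^2}\,\sigma_0\,\frac{R^m-1}{R-1}\asymp R^m,$$
with constants independent of $M$. Let $m$ be the largest index with $T_m<T$. For large $M$ we have $m<n$, so $R^m\asymp T$ and $R^{n-m}\asymp M$. We can therefore fix $M=M(\kappa)$ such that $m+2\le n$ and $h_n\le h_{m+2}/2$.

For small $\vartheta$, the instance has disagreement at most $\Delta$, and the time $t$ with $T(t)=T$ lies in $[t_m,t_{m+2}]$. By Lemma 3 and the inequality $q\ge B\ge1/R$,
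$$\frac{f(w(t))}{f_0}\ge\frac{(AB)^{m+2}}3,\qquad \frac{\mathcal F(w(t'))}{G\delta}\ge\frac{A^mR^{m-n}}{3\sqrt\kappa}\asymp A^m\quad\text{for all }t'\ge t .$$

Finally, $n=O(\tau^{-3})$, which gives the dimension bound. Since $\log A=2b^2\tau+O(\tau^3)$ and $\log B=-2\tau+O(\tau^3)$, it also gives $A^m\asymp e^{2b^2\tau m}$ and $B^m\asymp e^{-2\tau m}$. Combining these with $R^m\asymp T$ yields
$$A^m\asymp T^{b^2/(1+b^2)},\qquad (AB)^m\asymp T^{-(1-b^2)/(1+b^2)}.$$
The identity $\alpha=(1-b^2)/(1+b^2)$ completes the proof. ∎

The gap in Theorem 2 is permanent. We can make it almost as large as nonnegative losses allow.

**Theorem 3.** *Fix $p_0,p_1,\Theta$ and any $\Delta>0$. For every $\xi\in(0,\frac12)$ there is an instance in dimension $O(\log(1/\xi))$, with nonnegative losses, $|\partial_j\mathcal L_i|\le\Delta$ everywhere and $\mathcal L_0(w^*)=\mathcal L_1(w^*)=1$, such that:*

- *the SGD flow satisfies $\mathcal F\le\xi$ at all times;*
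- *the RMSProp flow converges to a global minimizer of $\mathcal L$ at which $\mathcal L_0=\xi$ and $\mathcal F=(1-\xi)/p_1$.*

*Proof.* Apply Lemma 3 with $\tau=\frac12$ and small $\vartheta$. The limiting gap satisfies $\Psi_\infty\ge A^nG\delta/(3\sqrt\kappa)$. Replace $\mathcal L_i$ by $1+c\,\mathcal L_i(\cdot/c)$, and multiply $w(0)$ and $w^*$ by $c$. This rescales the flows in space and time, preserves all gradient bounds, and multiplies both $\delta$ and $\Psi_\infty$ by $c$. Choose $c$ so that $\Psi_\infty=(1-\xi)/p_1$. Then
$$G\delta\le3\sqrt\kappa\,A^{-n}/p_1\le\xi$$
for a suitable $n=O(\log(1/\xi))$, and Lemma 1 gives the first claim. The second follows from $\mathcal L_0=\mathcal L-p_1\Psi$.

It remains to make the losses nonnegative. Since $\mathcal L_i=\mathcal L+\pi_i\Psi$ and $\mathcal L\ge1$, both losses are at least $\xi$ on both trajectories. Compose each loss with a smooth convex nondecreasing function $P\ge0$ satisfying $P(s)=s$ for $s\ge\xi/2$. Convexity gives $P(s)\ge s$ and $0\le P'\le1$. Hence the trajectories, the minimum value of $\mathcal L$ and the bound on $\partial_j\mathcal L_i$ are unchanged. ∎

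If subgroup 1 is the minority, every point with nonnegative losses and $\mathcal L=1$ has $\mathcal F\le1/p_1$. Theorem 3 is therefore extremal up to the factor $1-\xi$.

We now return to the stochastic algorithms. Adam uses the update $w^{(k+1)}=w^{(k)}-\eta\,\hat m_k/N(\hat v_k)$. Here $\hat m_k$ and $\hat v_k$ are the usual moving averages with decay factors $\beta_1,\beta_2\in[0,1)$, initialized at zero, with or without bias correction. The function $N(v)$ is either $\sqrt{v+\epsilon}$ or $\sqrt v+\epsilon$. RMSProp is the case $\beta_1=0$. Put $\mu_l=(1-\beta_1)\beta_1^l$ and $\rho_l=(1-\beta_2)\beta_2^l$. In our model, the vector field of [8] is given by
$$\varphi_\beta(g,u)=\mathbb E\,\Phi(X),\qquad \Phi(X)=\frac{\sum_{l\ge0}\mu_lX_l}{N\big(\sum_{l\ge0}\rho_lX_l^2\big)},$$
where the $X_l$ are independent copies of the scalar variable $g+\pi_Iu+\Theta_IZ$. Let $w_\beta$ solve (1) with $\varphi_\beta$ in place of $\varphi$.

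**Theorem 4.**

*(i) Fix an instance and $\bar t<\infty$. As $\eta\to0$, $\max_{k\eta\le\bar t}\|w^{(k)}-w_\beta(k\eta)\|\to0$ in probability. SGD with learning rate $\eta/\Theta$ approaches its flow in the same sense. If $N(v)=\sqrt{v+\epsilon}$, then $w_\beta$ tends to the RMSProp flow uniformly on $[0,\bar t]$ as $\beta_2\to1$.*

*(ii) Let $p_0=p_1=\frac12$ and $\Theta_0=\Theta_1>0$. For any fixed $\beta_1,\beta_2,\epsilon$ and either choice of $N$, Theorem 3 holds for $w_\beta$ whenever $\Delta$ is sufficiently large. For any prescribed $\Delta>0$, it holds once $\beta_2$ exceeds a threshold below $1$ that does not depend on $\xi$.*

*Proof.* See Appendix C. ∎

For example, Adam with $(\beta_1,\beta_2)=(0.9,0.999)$ and a small learning rate can, with high probability, move the subgroup losses from nearly $(1,1)$ to nearly $(0,2)$. On the same balanced problem, SGD keeps them nearly equal.

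## 4 Conclusion

For convex losses, the one-step guarantee of [1] extends to a whole run only at the price of a factor $T^{(1-\alpha)/2}$. This price is exact in the worst case, and SGD does not pay it. Under the noise-dominance assumption of [1] with $\Theta_0=\Theta_1$, we have $\kappa\le\sqrt2$ and the exponent is below $0.008$, so the growth is unbounded but very slow. With stronger disagreement the exponent is $0.1$ at $\kappa=4$ and $0.2$ at $\kappa=9$, and it tends to $1/2$ as $\kappa\to\infty$.

These are worst-case results about the loss gap. They contradict neither the one-step theorem nor the experiments of [1]. Our instances depend on the horizon, and we do not quantify their curvature or the learning rate needed to follow them. For fixed $\beta_2$ we prove unbounded amplification, but not a sharp exponent.

## References

[1] M. Kolahdouzi, H. Gunes, A. Etemad. Some optimizers are more equal: Understanding the role of optimizers in group fairness. NeurIPS 2025. arXiv:2504.14882.

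[2] X. Tan, Z. Hu, X. Zhang. Benchmarking bias mitigation toward fairness without harm from vision to LVLMs. arXiv:2602.03895.

[3] C. Lezane, F. Bachoc, J. Bolte, J.-M. Loubes. On the comparison of optimizers for imbalanced learning. arXiv:2610.06421.

[4] A. Wilson, R. Roelofs, M. Stern, N. Srebro, B. Recht. The marginal value of adaptive gradient methods in machine learning. NeurIPS 2017.

[5] S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR 2018.

[6] S. Dereich, T. Do, A. Jentzen, P. von Wurstemberger. Adam symmetry theorem: Characterization of the convergence of the stochastic Adam optimizer. arXiv:2511.06675.

[7] S. Kar. Why adaptive optimizers underestimate rare tokens. arXiv:2609.37535.

[8] S. Dereich, A. Jentzen. Convergence rates for the Adam optimizer. arXiv:2407.21078.

[9] S. Dereich, A. Jentzen, S. Kassing. ODE approximation for the Adam algorithm: General and overparametrized setting. arXiv:2511.04622.

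[10] P. L. Combettes, B. C. Vũ. Variable metric quasi-Fejér monotonicity. Nonlinear Analysis, 2013.

[11] Z. Liu, T. D. Nguyen, A. Ene, H. L. Nguyen. On the convergence of AdaGrad(Norm) on $\mathbb R^d$: Beyond convexity, non-asymptotic rate and acceleration. ICLR 2023.

[12] M. Besançon, T. Q. Le. On the iterate convergence of AdaGrad for generalized smooth convex optimization. arXiv:2608.00482.

[13] A. Uschmajew, B. Vandereycken. A note on the optimal convergence rate of descent methods with fixed step sizes for smooth strongly convex functions. arXiv:2106.08020.

[14] P. Vernimmen, F. Glineur. Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions. arXiv:2506.17145.

[15] A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Mathematical Programming, 2017.

[16] J. Bolte, E. Pauwels. Curiosities and counterexamples in smooth convex optimization. Mathematical Programming, 2022.

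## Appendix

### A Proof of Lemma 2

Substituting $r=(1+b)/(1-b)$ gives
$$A=\frac{r+q}{1+rq},\qquad B=\frac{rq-1}{r-q}.$$
Let $\omega_0=\omega_n=(1-q^2)^{-1/2}$ and $\omega_j=1$ for $0<j<n$. Let $\gamma=\sqrt{(1-q^2)/(1+q^2)}$, and define $e^k_j=\gamma\omega_jq^{|j-k|}$. Write $e^k_{\le}$ and $e^k_{>}$ for the parts of $e^k$ supported on $j\le k$ and on $j>k$. Set
$$x^k=A^ke^k,\qquad a^k=B^k\big(rq\,e^k_\le-e^k_>\big).$$

For item 1, observe that $D^ka^k=B^krq\,\big(e^k_\le-\frac rq\,e^k_>\big)$ and $e^{k+1}=q\,e^k_\le+q^{-1}e^k_>$. The claim follows from
$$1-Aq=\frac{1-q^2}{1+rq},\qquad \frac Aq-1=\frac rq\cdot\frac{1-q^2}{1+rq}.$$

The weights $\omega_0^2$ and $\omega_n^2$ sum the geometric tails $j\le0$ and $j\ge n$. We may therefore compute inner products as unweighted sums over $j\in\mathbb Z$. This gives $\|e^k\|=1$, and item 3 follows. For $k<n$ it also gives
$$\langle e^k_\le,e^m\rangle=\gamma^2q^{|m-k|}\Big(\frac1{1-q^2}+(k-m)_+\Big),$$
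$$\langle e^k_>,e^m\rangle=\gamma^2q^{|m-k|}\Big(\frac{q^2}{1-q^2}+(m-k)_+\Big).$$
Using $1-qB=\frac{r(1-q^2)}{r-q}$ and $1-\frac Bq=\frac{1-q^2}{q(r-q)}$, we obtain
$$\langle a^k,e^m\rangle=h_0B^kq^{|m-k|}\Big(1+(1-qB)(k-m)_+-(1-B/q)(m-k)_+\Big).$$
By Bernoulli's inequality, the last factor is at most $(B/q)^{m-k}$ for $m\ge k$, with equality when $m-k\in\{0,1\}$. For $m<k$ it is at most $(qB)^{-(k-m)}$. In both cases $\langle a^k,e^m\rangle\le h_0B^m$. Multiplying by $A^m$ proves item 2. ∎

### B Proof of Lemma 3

Constants in this proof may depend on everything except $\vartheta$.

**Construction.** The coordinates of $w$ are $w_j^+,w_j^-$ for $0\le j<n$, together with $w'_1,\dots,w'_{2n}$. Define the linear functions
$$x_j=\frac{w_j^+-w_j^-}{\sqrt2},\quad z_j=w_j^++w_j^-\quad(j<n),\qquad y=\sum_lw'_l,\qquad x_n=\sqrt{\frac\kappa{2n}}\;y .$$
Let $H(x)=\vartheta\log\sum_k\exp(\langle a^k,x\rangle/\vartheta)$. This function is convex and satisfies $h\le H\le h+\vartheta\log n$. Its gradient lies in the convex hull of the $a^k$. Choose a smooth convex $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi'>0$ on $(0,\infty)$, and $\chi'=1$ on $[\vartheta,\infty)$. Set
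$$\mathcal L_i(w)=\pi_i\Delta\Big(y+\sum_{j<n}z_j\Big)+\vartheta\chi\big(H(x)-h_n\big)+\vartheta^2\sum_{j<n}\chi\Big(H(x)-h_j-\frac{(1-\vartheta)\pi_i\Delta z_j}{\vartheta^2}\Big).$$
The $j$th term of the last sum nearly cancels the disagreement on $w_j^\pm$ until $H$ has fallen to about $h_j$.

Both losses are convex, with bounded Lipschitz gradients. The linear terms cancel in $\mathcal L$, so $\mathcal L\ge0$. For small $\vartheta$ we have $H(0)<h_n$, so both losses vanish at $w^*=0$. Each partial derivative of $\mathcal L_i$ has the form $\pi_i\Delta\theta+O(\vartheta)$ with $\theta\in[0,1]$. This proves the global bounds in item 1, and gives $G\le2\sqrt n\,(\Delta+o(1))$.

**An invariant subspace.** Let $S=\{z=0,\ w'_1=\dots=w'_{2n}\}$. Start at the point of $S$ with $x=x^0$. Then
$$\delta^2=\sum_{j<n}(x^0_j)^2+(x_n^0)^2/\kappa\in[\tfrac12,1].$$
Put
$$\Gamma=\chi'(H-h_n)+\vartheta\sum_{j<n}\chi'(H-h_j),\qquad u_j=\Delta\big(1-(1-\vartheta)\chi'(H-h_j)\big).$$
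On $S$ we have $\Psi=\Delta y$ and
$$\frac{\partial\mathcal L}{\partial w_j^\pm}=\pm\frac{\vartheta\Gamma\,\partial_jH}{\sqrt2},\quad \frac{\partial\Psi}{\partial w_j^\pm}=u_j,\qquad \frac{\partial\mathcal L}{\partial w'_l}=\vartheta\Gamma\sqrt{\frac\kappa{2n}}\,\partial_nH,\quad \frac{\partial\Psi}{\partial w'_l}=\Delta .$$
Since $\varphi$ is odd in $g$, the vector field is tangent to $S$. It is also Lipschitz, so the trajectory stays in $S$. This proves the rest of item 1.

As $g\to0$, we have $\varphi(g,u)=g(\lambda(u)+o(1))$ uniformly for $u\in[0,\Delta]$. In the time $s=\vartheta\lambda(\Delta)t$, the flow is therefore
$$\frac{dx}{ds}=-\Gamma\Lambda\nabla H(x),\qquad \Lambda_{jj}=\frac{\lambda(u_j)}{\lambda(\Delta)}+o(1)\ \ (j<n),\qquad\Lambda_{nn}=\kappa+o(1).$$
Here $\Lambda$ is diagonal, with entries between two positive constants.

**Convergence.** Since $\partial_nH\le\max_ka^k_n<0$, the coordinate $x_n$ is nondecreasing, and
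$$\frac{dH}{ds}\le-c\,\Gamma,\qquad \Big\|\frac{dx}{ds}\Big\|\le-C\frac{dH}{ds}.\tag{2}$$
The factor $\Gamma$ is a nondecreasing function of $H$, and is positive exactly when $H>h_n$. Hence $H$ decreases to $h_n$. By (2), the trajectory has bounded length, so it converges to a point where $\mathcal L=0$. This proves item 2.

**Following the polygon.** We show by induction that $x=x^k+o(1)$ at some time $s_k=\sum_{i<k}\sigma_i+o(1)$, starting from $s_0=0$.

Suppose this holds for some $k<n$. Then $H=h_k+o(1)$ at time $s_k$. If $H>h_k$, wait until $H=h_k$. Since $\Gamma\ge1$ during the wait, (2) shows that the elapsed time and the displacement are $o(1)$. Now restart the clock at zero.

As long as $h_{k+1}+\vartheta\le H\le h_k$, we have $u_j=\Delta$ for $j\le k$ and $u_j=\vartheta\Delta$ for $k<j<n$. Thus $\Gamma\Lambda=D^k+o(1)$. Compare $x$ with $\bar x(s)=x^k-sD^ka^k$, for $0\le s\le\sigma_k$. The function $H$ is convex, and $a^k$ is a subgradient of $h$ at $\bar x$. Hence
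$$\begin{aligned}\frac d{ds}\,\tfrac12\big\langle x-\bar x,(D^k)^{-1}(x-\bar x)\big\rangle&=\langle a^k-\nabla H(x),\,x-\bar x\rangle+o(1)\\&\le h(x)-h(\bar x)+H(\bar x)-H(x)+o(1)\\&\le\vartheta\log n+o(1).\end{aligned}$$
So $x=\bar x+o(1)$ up to the earlier of $\sigma_k$ and the time when $H=h_{k+1}+\vartheta$. In either case, $h(\bar x)=h_{k+1}+o(1)$ at that moment. Since $h(\bar x(s))$ decreases affinely from $h_k$ to $h_{k+1}$, the moment is $\sigma_k+o(1)$, and then $x=x^{k+1}+o(1)$. This completes the induction.

At time $s_m$ we thus have $f=\vartheta(h_m-h_n+o(1))$ and
$$\Psi=\Delta\sqrt{2n/\kappa}\;x^m_n+o(1)\ge\Delta\sqrt{n/\kappa}\;A^mq^{n-m}-o(1).$$
Together with $G\delta\le2\sqrt n\,(\Delta+o(1))$, this proves item 3. ∎

### C Proof of Theorem 4

**Part (i).** The function $1/N(v)$ is bounded, and it is Lipschitz as a function of $\sqrt v$. By the triangle and Cauchy–Schwarz inequalities, any two random sequences with uniformly bounded second moments satisfy
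$$\mathbb E|\Phi(X)-\Phi(X')|\le C\Big(\sum_l(\mu_l+\rho_l)\,\mathbb E(X_l-X_l')^2\Big)^{1/2}.\tag{3}$$
In particular, the field $Y(w)=\big(\varphi_\beta(\partial_j\mathcal L,\partial_j\Psi)\big)_j$ is bounded and Lipschitz. The stochastic gradients have bounded second moments, so each step has $L^2$ norm $O(\eta)$.

Let $U_k$ be $\Phi$ applied coordinatewise to the gradients observed up to step $k$, most recent first and padded with zeros. Apart from bias correction, step $k$ equals $-\eta U_k$. Fix $J\ge1$ and let $\bar\beta=\max(\beta_1,\beta_2)$. The first $J$ steps and all bias corrections together contribute $O(J\eta)$ in expectation.

For $k\ge J$, define $\tilde U_k$ by evaluating the samples of steps $k-J,\dots,k$ at $w^{(k-J)}$ and setting older entries to zero. Let $\bar U_k$ be its conditional expectation given the samples before step $k-J$. By (3),
$$\mathbb E\|U_k-\tilde U_k\|+\mathbb E\|\bar U_k-Y(w^{(k)})\|\le C\big(J\eta+\bar\beta^{J/2}\big).$$
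Along each residue class modulo $J+1$, the variables $\tilde U_k-\bar U_k$ are martingale differences with bounded second moments. Doob's inequality and Gronwall's lemma give
$$\mathbb E\max_{k\eta\le\bar t}\|w^{(k)}-w_\beta(k\eta)\|\le C\big(J\eta+\sqrt{J\eta}+\bar\beta^{J/2}\big),$$
with $C$ independent of $J$ and $\eta$. Let $\eta\to0$ and then $J\to\infty$. The same argument with $\Phi(X)=X_0/\Theta$ covers SGD.

Finally, $V=\sum_l\rho_lX_l^2$ has mean $\mathbb EX_0^2$ and variance $O(1-\beta_2)$, uniformly for bounded $(g,u)$. For $N(v)=\sqrt{v+\epsilon}$, it follows that $|\varphi_\beta-\varphi|=O(\sqrt{1-\beta_2})$ on bounded sets. Gronwall's lemma gives the last assertion.

**Part (ii).** The proof of Theorem 3 uses only Lemmas 1 and 3. It therefore suffices to show that $\varphi_\beta$ is admissible and that $\lambda(\Delta)<\lambda(0)$.

Here $X_l=g\pm u/2+\Theta_0Z_l$ with independent fair signs, so $\varphi_\beta$ is odd in $g$. At each $(g,u)$ we have $V>0$ almost surely, and the partial derivatives of $\sqrt V$ in $g$ and $u$ are bounded by $1$. Dominated convergence shows that $\varphi_\beta$ is $C^1$ and may be differentiated under the expectation.

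At $g=0$ the $X_l$ are independent and symmetric, so the cross terms $X_lX_{l'}$ in the derivative contribute zero. This leaves
$$\lambda(u)=\mathbb E\left[\frac1{N(V)}\left(1-\frac{2VN'(V)}{N(V)}\cdot\frac{\sum_l\mu_l\rho_lX_l^2}{V}\right)\right].$$
For both choices of $N$ we have $0\le2VN'(V)/N(V)<1$. Also $\sum_l\mu_l\rho_lX_l^2\le V$. Hence
$$0<\lambda(u)\le\mathbb E[1/N(V)].$$
The right side tends to zero as $u\to\infty$, so $\lambda(\Delta)<\lambda(0)$ for all large $\Delta$.

Now fix $u$ and let $\beta_2\to1$. Then $V\to\Theta_0^2+u^2/4$ and $\sum_l\mu_l\rho_lX_l^2\to0$ in probability. By bounded convergence, $\lambda(u)\to1/N(\Theta_0^2+u^2/4)$. This limit is strictly decreasing in $u\ge0$. For any prescribed $\Delta>0$, we conclude that $\lambda(\Delta)<\lambda(0)$ once $\beta_2$ is close enough to $1$. ∎
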